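\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}
\usepackage{hyperref}

\newcommand{\sign}{\mathrm{sign}}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{An elementary proof of finite-time convergence\\ for Deep Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short Lyapunov proof that the weight update of Rankawat, Rankawat and Oza drives the output of a deep neural network to its target in finite time. The proof covers every depth, every number of outputs, all initial weights and the full range of gains and exponents. It uses one differential inequality and one convergent subsequence. We make explicit two conditions without which the original statement is false: the target must be a value of the output activation, and the derivative of this activation must not vanish. The original argument relies on an inequality that fails for a single neuron, so our proof is also a repair. Finally, we derive a valid a priori bound on the settling time.
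\end{abstract}

\section{Introduction}
Deep neural networks are trained by descending a non-convex loss, and a decreasing loss need not decrease to zero. Saturating activations are one source of difficulty. A sigmoid unit with a large argument passes back almost no gradient, even when its output is far from the target. A guarantee of convergence from arbitrary initial weights has to explain why training cannot stall in such a state.

Works in deep learning theory often secure convergence by restricting the initialization or by bounding the weights. \citet{arora2018} treat deep linear networks with suitably initialized, approximately balanced weights. \citet{du2019} treat wide, randomly initialized networks. \citet{josz2023} study spurious local minima at infinity, and exclude them for deep sigmoid networks of width one by proving that gradient trajectories are bounded. Boundedness is not automatic, as the divergent training flows studied by \citet{kranz2025} show.

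Control theory offers tools for reaching the target in finite time. \citet{bhat2000} derive finite-time stability from a Lyapunov inequality $\dot V\le -cV^{\theta}$ with $0<\theta<1$. \citet{cortes2006} obtains finite-time convergence for normalized and signed gradient flows. \citet{yuan2016} apply a signed power to each gradient coordinate of a strongly convex function, and \citet{romero2020} analyze rescaled and signed flows under gradient dominance. The work closest to ours is \citet{rankawat2020}, whose main result, Theorem~2, asserts finite-time convergence of a multi-layer perceptron under a signed power update. The last inequality in their proof drops the back-propagated error from a lower bound, although this factor tends to zero both near the target and in saturation. The general results above do not directly fill the gap, because the loss need not be gradient dominated on a sublevel set. We know of no earlier complete proof.

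The focus of this paper is a proof of that theorem by elementary calculus. The idea is to measure the loss from its own limit $E_\infty$. The total loss approaches $E_\infty$ from \emph{above}, whereas the loss of a saturating output approaches its limit from \emph{below}. The excess $E-E_\infty$ is therefore carried by the unsaturated outputs, whose gradients remove it in finite time. We need no finite-time stability theorem, no back-propagation recursion through the hidden layers, and no uniform bound on the weights. Two ingredients are borrowed. Differentiating a power of $E-E_\infty$ is the device of \citet{loj1984}, although we do not use his gradient inequality. Keeping only one layer's share of the gradient is standard, as in \citet{du2019}.

Section~\ref{s:motivation} uses a single neuron to locate the difficulty. Section~\ref{s:multi} contains the theorem and its whole proof, and can be read on its own. Section~\ref{s:bound} adds a bound on the settling time. Section~\ref{s:examples} shows by examples that the assumptions cannot be dropped, and Section~\ref{s:conclusion} concludes.

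\section{Analysis of the weight update}
As in the theory of \citet{rankawat2020}, time is continuous and the network has one fixed input $x$ and one fixed target $y^\star$.

\subsection{Motivation}\label{s:motivation}
Consider one neuron with input $1$, weight $w$ and output $y=\sigma(w)$, where $\sigma(a)=1/(1+e^{-a})$. Let $y^\star\in(0,1)$ and $E=|y-y^\star|^{1+\alpha}/(1+\alpha)$. The update $\dot w=-k\,\sign(E')|E'|^{\alpha}E^{\beta}$, with $E'=\mathrm{d}E/\mathrm{d}w$, gives
\begin{equation}\label{e:single}
  \dot E=-k(1+\alpha)^{\alpha}\,\sigma'(w)^{1+\alpha}E^{\alpha+\beta}.
\end{equation}
The proof of \citet[Theorem~2]{rankawat2020} ends with the inequality $\dot E\le-k_{\min}\gamma^{1+\alpha}E^{\beta}$ for a constant $\gamma>0$. This is false, since $\dot E/E^\beta\to0$ as $E\to0$ by \eqref{e:single}.

Convergence nevertheless holds when $\alpha+\beta<1$. Since $E$ decreases, $w$ stays between $w(0)$ and $\sigma^{-1}(y^\star)$. Hence $\sigma'(w)$ is bounded away from zero, and $E^{1-\alpha-\beta}$ falls at least linearly until it vanishes. With several outputs this reasoning breaks down. The outputs share hidden units, and a decrease in the total loss does not stop one of them from moving towards saturation.

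\subsection{Multi Neuron Case}\label{s:multi}
Consider a multi-layer perceptron of any depth and width with continuously differentiable activations. Unit $j$ applies its activation to $a_j=\sum_i w_{ji}z_i$, where the $z_i$ are the outputs of the preceding layer. A bias is a weight whose input is $1$. Label the output units $j=1,\dots,m$, so that $y_j=\sigma(a_j)$. The loss and the weight update of \citet{rankawat2020} are
\begin{gather}
  E=\sum_{j=1}^m E_j,\qquad E_j=\frac{|y_j-y_j^\star|^{1+\alpha}}{1+\alpha},\label{e:loss}\\
  \dot w_{ji}=-k_{ji}\,\sign(\delta_jz_i)\,|\delta_jz_i|^{\alpha}E^{\beta},\label{e:update}
\end{gather}
where $\delta_j=\partial E/\partial a_j$, so that $\delta_jz_i=\partial E/\partial w_{ji}$. The update acts on all layers. Its right-hand side is continuous, so solutions exist locally by Peano's theorem. We do not need them to be unique.

\begin{assumption}\label{a:target}
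The derivative of the output activation $\sigma$ has no zero, and each target has the form $y_j^\star=\sigma(a_j^\star)$ with $a_j^\star\in\mathbb R$.
\end{assumption}

For the sigmoid, the only activation specified by \citet{rankawat2020}, this says just that $y^\star\in(0,1)^m$, which is necessary for $y$ ever to equal $y^\star$. In general it makes $\sigma$ monotone, so \emph{$E_j$ increases as $a_j$ moves away from $a_j^\star$ in either direction}.

\begin{assumption}\label{a:input}
There is a constant $\gamma>0$ such that, at each time, some input $z_i$ of the output layer satisfies $|z_i|\ge\gamma$.
\end{assumption}

This is Assumption~2 of \citet{rankawat2020}, imposed here on the output layer only. It holds with $\gamma=1$ whenever the output units have biases.

\begin{theorem}\label{t:main}
Let Assumptions~\ref{a:target} and~\ref{a:input} hold, let all $k_{ji}>0$, and let $\alpha,\beta>0$ with $\alpha+\beta<1$. Then, from any initial weights, every solution of \eqref{e:update} extends to all $t\ge0$, and there is a finite $T$ such that $y(t)=y^\star$ for all $t\ge T$.
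\end{theorem}

\begin{proof}
Put $c=\gamma^{1+\alpha}\min k_{ji}$ and $\rho=1-\alpha-\beta$. An output unit has $|\delta_j|=|\sigma'(a_j)|\,|y_j-y_j^\star|^\alpha$. Applying the chain rule and keeping one weight with $|z_i|\ge\gamma$ for each output, we get
\begin{equation}\label{e:descent}
  -\dot E=E^\beta\sum_{j,i}k_{ji}|\delta_jz_i|^{1+\alpha}
  \ \ge\ cE^\beta\sum_{j=1}^m|\sigma'(a_j)|^{1+\alpha}E_j^{\alpha}.
\end{equation}
Thus $E$ is non-increasing. Since $u^\alpha\le1+u^{1+\alpha}$ for $u\ge0$, we also have $|\dot w_{ji}|\le k_{ji}E(0)^\beta-\dot E$. So the weights cannot blow up in finite time, and the solution extends to $[0,\infty)$. It remains to show that $E$ vanishes at some time.

Suppose it does not. Then $E$ decreases strictly to a limit $E_\infty\ge0$ by \eqref{e:descent}, and $F=E-E_\infty$ satisfies $0<F\le E$. Multiplying \eqref{e:descent} by $\rho F^{-\alpha-\beta}$ gives
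\begin{equation}\label{e:key}
  -\frac{\mathrm d}{\mathrm dt}F^{\rho}\ \ge\ \rho c\sum_{j=1}^m|\sigma'(a_j)|^{1+\alpha}\Big(\frac{E_j}{F}\Big)^{\alpha}.
\end{equation}
As $F^\rho$ stays positive, the right-hand side tends to zero along some sequence $t_n\to\infty$. Pass to a subsequence on which each $a_j(t_n)$ converges in $[-\infty,\infty]$. Then each $E_j(t_n)$ has a limit $\ell_j\ge0$, and $\sum_j\ell_j=E_\infty$. There are two kinds of output.
\begin{itemize}
\item If $a_j(t_n)$ has a finite limit, then $\sigma'(a_j(t_n))$ has a non-zero limit. So $E_j(t_n)/F(t_n)\to0$ by the choice of $t_n$.
\item If $a_j(t_n)$ has an infinite limit, then for large $n$ it lies between $a_j^\star$ and that limit. So $E_j(t_n)\le\ell_j$.
\end{itemize}
In both cases $\limsup_n\,(E_j(t_n)-\ell_j)/F(t_n)\le0$. But these $m$ ratios add up to $1$ for every $n$, a contradiction.
\end{proof}

\begin{remark}
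The input $x$ is arbitrary. Theorem~\ref{t:main} therefore also covers a network that is evaluated and updated at a fixed perturbed input $x+\Delta x$, provided Assumption~\ref{a:input} holds there. No relation between $\Delta x$ and the gains is needed. We make no claim about perturbations that vary in time.
\end{remark}

\subsection{A priori bound on the settling time}\label{s:bound}
The settling time bound of \citet{rankawat2020} comes from the inequality refuted in Section~\ref{s:motivation}, and Section~\ref{s:examples} shows that no bound of that form is valid. This section supplies a replacement. It is not needed for Theorem~\ref{t:main}.

The derivation of \eqref{e:key} applies to $F=E-\lambda$ for any constant $\lambda\ge0$, wherever $F>0$. Suppose first that $|\sigma'(a_j)|\ge\mu>0$ for all outputs along the solution. Such a $\mu$ is known in advance for linear output units, and also for a single output, where $a_1$ stays between $a_1(0)$ and $a_1^\star$. Taking $\lambda=0$ and using $\sum_j(E_j/E)^\alpha\ge1$, we find that the target is reached by the time
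\begin{equation}\label{e:easy}
  T=\frac{E(0)^{\rho}}{\rho c\,\mu^{1+\alpha}}.
\end{equation}

In general it suffices to iterate this formula. Integrating the bound on $|\dot w_{ji}|$ confines the weights, up to time $t$, to the box
\[
  |w_{ji}-w_{ji}(0)|\le E(0)+k_{ji}E(0)^\beta t .
\]
Let $R(t)$ be any non-decreasing function that bounds $|a_j^\star|$ and the values of $|a_j|$ on this box, for $j=1,\dots,m$. Put $\mu(t)=\min_{|a|\le R(t)}|\sigma'(a)|$. Both functions are known before training. For example, if the output layer has $L$ inputs with values in $[-1,1]$ and initial weights in $[-W,W]$, we may take
\[
  R(t)=\max_j|a_j^\star|+L\big(W+E(0)+E(0)^\beta\, t\max k_{ji}\big).
\]

\begin{theorem}\label{t:bound}
In the setting of Theorem~\ref{t:main}, define
\[
  s_0=0,\qquad s_{n+1}=s_n+\frac{E(0)^\rho}{\rho c\,\mu(s_n)^{1+\alpha}}.
\]
Then $y(t)=y^\star$ for all $t\ge s_{3^m}$.
\end{theorem}

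\begin{proof}
Suppose that $E(s_{3^m})>0$, so that $E$ decreases strictly on $[0,s_{3^m}]$. For each $0\le n<3^m$, take $F=E-E(s_{n+1})$. The mean value theorem gives a time $t_n\in(s_n,s_{n+1})$ at which
\[
  -\frac{\mathrm d}{\mathrm dt}F^\rho=\frac{F(s_n)^\rho}{s_{n+1}-s_n}\le\rho c\,\mu(s_n)^{1+\alpha}.
\]
Let $S_n$ be the set of outputs with $|a_j(t_n)|>R(s_n)$. By \eqref{e:key}, $\sum_{j\notin S_n}(E_j/F)^\alpha\le1$ at time $t_n$. Each ratio is then at most $1$, so also $\sum_{j\notin S_n}E_j\le F$. Equivalently,
\begin{equation}\label{e:saturated}
  E(s_{n+1})\le\sum_{j\in S_n}E_j(t_n).
\end{equation}
In particular $S_n$ is non-empty. There are only $3^m-1$ non-empty sets of outputs with a sign attached to each member. Hence there are $n<p$ such that $S_n=S_p$ and $a_j(t_n)$, $a_j(t_p)$ have the same sign for every $j\in S_n$. For these $j$,
\[
  |a_j^\star|\le R(s_n)<|a_j(t_n)|\le R(s_p)<|a_j(t_p)|,
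\]
so $E_j(t_n)\le E_j(t_p)$. Now \eqref{e:saturated} gives $E(s_{n+1})\le E(t_p)$, which is impossible because $t_p>s_{n+1}$.
\end{proof}

\section{Examples}\label{s:examples}
This section tests the hypotheses of Theorem~\ref{t:main} on networks that can be analyzed by hand.

\textbf{Targets and activations.} A target outside the range of $\sigma$ is never attained. For the sigmoid this includes the labels $0$ and $1$, so the original statement, which places no condition on $y^\star$, is false as written. Next, suppose that $\sigma'(b)=0$ for some $b$. Set every output bias to $b$ and the other output weights to zero. All $\delta_j$ then vanish, so constant weights solve \eqref{e:update}, and this solution misses every target other than $(\sigma(b),\dots,\sigma(b))$. Thus, for networks with biases and a non-constant $C^1$ activation $\sigma$, the conclusion of Theorem~\ref{t:main} holds for all attainable targets if and only if $\sigma'$ has no zero.

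\textbf{Inputs and exponents.} A neuron with zero input and no bias has constant output, so Assumption~\ref{a:input} cannot simply be omitted. If $\alpha+\beta\ge1$, then \eqref{e:single} and $E\le1$ give $\dot E\ge-CE$ for a constant $C$. Hence $E(t)\ge E(0)e^{-Ct}$, and the condition $\alpha+\beta<1$ is sharp.

\textbf{Dependence on the initial weights.} Take two sigmoid outputs $y_j=\sigma(w_j)$ with input $1$, unit gains and $y^\star=(\frac12,\frac12)$. Each $E_j$ ranges over $[0,h)$, where $h=2^{-1-\alpha}/(1+\alpha)$. Given $A>0$, set $w_1(0)=A$ and choose $w_2(0)$ so that $E(0)=h$. Since $|\dot w_1|\le\sigma'(w_1)^\alpha\le e^{-\alpha w_1}$, the weight $w_1$ needs time at least
\[
  (e^{\alpha A}-1)/\alpha
\]
to reach $0$. No bound on the settling time can therefore depend only on $E(0)$, $\gamma$, the target, the gains and the exponents. Moreover, the gradient at the initial point tends to zero as $A\to\infty$, while the loss there remains $h$. So no inequality $\|\nabla E\|\ge C E^\theta$ with $C>0$ holds on the sublevel set $\{E\le h\}$.

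\section{Conclusion and Future Work}\label{s:conclusion}
This paper proves the finite-time convergence theorem of \citet{rankawat2020}, in the sigmoid case for every target that the network can attain. Taking the excess loss $E-E_\infty$ as the Lyapunov function gives the saturating outputs a favourable sign, so that they need no estimate at all.

The general bound of Theorem~\ref{t:bound} is very conservative: for the sigmoid, with the explicit $R$ above, it is an iterated exponential. It would be useful to find the true dependence on $m$ and on the initial weights. Discrete-time updates and training on several examples are further directions, and the latter needs additional hypotheses, since the examples may be impossible to fit simultaneously.

\section*{Broader Impact}
The guarantees here concern an idealized continuous-time flow on one training example. They should not be read as running-time guarantees for deployed systems. In particular, a time-critical application cannot rely on a settling time computed from the initial loss and the gains alone when several outputs can saturate.

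\end{document}
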